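# STRONG CONSISTENCY AND OPTIMAL RATES FOR THE CONDITIONAL DENSITY AND MODE UNDER AN ARBITRARY INDEPENDENT DOUBLE CENSORING LAW

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We estimate a conditional density, its derivatives and the conditional mode when the response is observed only inside a random window $[L,R]$, independent of the response and the covariate. The law of the window is unknown and arbitrary. Under continuity and support assumptions, we show that uniform strong consistency is possible if and only if the window meets every open subinterval of the estimation domain with positive probability. On anisotropic Hölder classes with a covariate density bounded below, we determine the optimal rate of uniform almost complete convergence for each such censoring law. When this rate is polynomial, it is also the minimax rate in probability. The estimator uses neither the censoring law nor the smoothness parameters, apart from an upper bound on the exponents. The same conclusions hold for a conditional mode with a quadratic peak, when the smoothness in the response is at least two.

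## 1. INTRODUCTION

Let $(X,Y)$ be a random pair in $\mathbb R^d\times[0,\infty[$ having a density. We write $f_X$ for the density of $X$, $f(y|x)$ for the conditional density of $Y$, and $f^{(q)}$ for its $q$th derivative in $y$. The censoring variables satisfy $0\le L\le R\le\infty$ and $L<\infty$, and their joint law $\mu$ is unknown. The data are $n\geq 2$ independent copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$, where
$$Z=\max(\min(Y,R),L),\qquad \delta=\begin{cases}1&\text{if } L\le Y\le R,\\ 2&\text{if } Y>R,\\ 3&\text{if } Y<L.\end{cases}$$
We estimate $f$ on $S\times S'$, where $S$ is a cube and $S'\subset\,]0,\infty[$ is a compact interval. After a change of units, $S=[0,1]^d$ and $S'$ has length one. The supremum norm on these sets is $\|\cdot\|$, and the conditional mode is $\theta(x)=\arg\max_{y\in S'}f(y|x)$.

This censoring scheme goes back to [(Turnbull, 1974)]. Its self-consistent estimators were studied in [(Chang and Yang, 1987)] and [(Gu and Zhang, 1993)], and smoothed in [(Ren, 1997)]. The closest work to ours is [(Benchoulak et al.)]. For $d=1$, it gives the uniform strong consistency, without a rate, of kernel estimators of $f,f^{(1)},f^{(2)}$ and $\theta$. Its hypotheses include a $C^3$ joint density, continuous censoring distributions, and $P(L<t<R)>0$ for all $t>0$. Those estimators smooth the reweighted uncensored responses, so the density estimator vanishes when $L=R$.

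Rates for the conditional mode are given in [(Chen et al., 2016)] for complete data and in [(Khardani et al., 2010)] for right censoring. For current status data ($L=R$) with a positive inspection density, see [(Groeneboom et al., 2010)] and [(Efromovich, 2021)] on the density, and [(Plancade, 2011)] on the conditional distribution function. Censored and uncensored observations are combined under right censoring in [(Efromovich, 2024)].

We treat all censoring laws together, through one quantity. For a law $\nu$ of $(L,R)$, an interval $I$ of length $|I|$ and $0<g\le1$, put
$$\Lambda_\nu(I)=E_\nu\big|[L,R]\cap I\big|+|I|^2\,\nu\big([L,R]\cap I\neq\emptyset\big),\qquad \Lambda_\nu(g)=\inf_{I\subset S'\text{ open},\ |I|=g}\Lambda_\nu(I).$$
The function $\Lambda_\nu(g)$ is nondecreasing and at most $2g$. Its two terms measure the information carried by uncensored and by censored responses. The main difficulty is that the windows are not observed. We overcome it with an inequality which bounds the *product* of the errors on the distribution of $Y$ and on $P(L\le t<R)$, whatever the censoring law (Lemma 2).

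The estimator is a nearly smoothest element of a confidence region, a principle used for regression in [(Nemirovskii, 1985)] and [(Davies et al., 2009)]. Fix the order $p\ge0$ of the derivative of interest and an integer $m>p$. Let $\lambda=6\ln(en)$ and $\mathcal D_n=\{\pm2^{-k}:1\le k\le n\}$, and let $K$ be the least power of two with $K\ge4d(m+p)^2$.

**Fitting a subsample.** Let $F$ be a continuous distribution function with $F(0)=0$, and let $\nu$ be a censoring law. Put $G(t)=\nu(L\le t<R)$ and
$$(v_1,v_2,v_3)=(G,\,1-F,\,F),\qquad(\pi_1,\pi_2,\pi_3)=\big(dF,\ \nu(R\in\cdot),\ \nu(L\in\cdot)\big).$$
If $Y\sim F$ and $(L,R)\sim\nu$ are independent, then $P(\delta=j,Z\in dz)=Q_j(dz):=v_j(z)\pi_j(dz)$.

Consider a subsample of size $N$. Let $N_j(I)$ count its observations with $\delta_i=j$ and $Z_i\in I$. We say that $(F,\nu)$ *fits* the subsample if $v_{\delta_i}(Z_i)>0$ for each of its observations and if, for all $j\in\{1,2,3\}$, $a\in\mathcal D_n$ and bounded intervals $I=\,]s,t]$,
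$$\sum_{i:\ \delta_i=j,\ Z_i\in I_{j,a}}\ln\Big(1+\frac a{v_j(Z_i)}\Big)\le Na\,\pi_j(I_{j,a})+\lambda,\qquad I_{j,a}:=I\cap\{v_j+a>0\},\tag{1}$$
$$N_j(I)\ln(1+a)\le Na\,Q_j(I)+\lambda.\tag{2}$$
Logarithmic transforms of unbounded weights, as in (1), are used in other problems by [(Catoni, 2012)] and [(Neu, 2015)].

**The confidence region.** Let $\mathcal C_p$ be the space of functions $\phi(y|x)$ such that $\phi^{(0)},\dots,\phi^{(p)}$ are continuous on $S\times S'$. Dyadic cubes and intervals are those obtained by repeated bisection of $S$ and $S'$. We discard the null event that some $X_i$ lies on the boundary of a dyadic cube. If a cube $A$ contains $N_A\ge1$ of the $X_i$, put
$$\phi_A(y)=\frac1{N_A}\sum_{X_i\in A}\phi(y|X_i).$$
A pair $(\phi,\nu)$, with $\phi\in\mathcal C_p$, is *admissible* if the following holds for every dyadic cube $A$ of volume at least $1/n$ with $N_A\ge1$. There is an $F_A$, with derivative $\phi_A$ on $S'$, such that $(F_A,\nu)$ fits the subsample $\{i:X_i\in A\}$.

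**The estimator.** For $h,g\in\{1,\frac12,\frac14,\dots\}$, let
$$\omega_1(\phi,h)=\sup_{y,A}\ \inf_T\ \sup_{x\in A}|\phi(y|x)-T(x)|,\qquad \omega_2(\phi,g)=\sup_{x,J}\ \inf_T\ \sup_{y\in J}|\phi^{(p)}(y|x)-T(y)|.$$
Here $A$ runs over the dyadic cubes of side $h$, $J$ over the dyadic intervals of length $g$, and $T$ over the polynomials of degree at most $m$ in each variable. Let $N(h)$ be the least $N_A$ among dyadic cubes of side $h$. With $1/0=\infty$, set
$$\mathcal R(\phi,\nu,h,g)=\omega_2(\phi,g)+g^{-p}\left[\omega_1(\phi,h)+(1+\|\phi\|)\sqrt{\frac{\lambda}{N(h/K)\,\Lambda_\nu(g/(8K))}}\ \right].$$
Among the quadruples with $(\phi,\nu)$ admissible, choose one at which $\mathcal R$ is at most twice its infimum, which is positive. Our estimator $f_n$ is its first component. If there is no such quadruple with $\mathcal R<\infty$, we put $f_n=0$. Finally, $\theta_n(x)$ is the smallest maximizer of $f_n(\cdot|x)$ on $S'$.

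The choice can be made measurably. Indeed, by right continuity it suffices to impose (1) and (2) for rational $s,t$. The constraints and $\mathcal R$ are therefore Borel in the data and in $(\phi,\nu,h,g,(F_A)_A)$. A Borel minimization problem on standard Borel spaces has universally measurable $\varepsilon$-minimizers wherever its infimum is finite [(Bertsekas and Shreve, 1978), Proposition 7.50], and we apply this to $\ln\mathcal R$. The results below hold for any such choice.

## 2. HYPOTHESES AND RESULTS

Two hypotheses concern the censoring.

$H_1$ : The window $(L,R)$ is independent of $(X,Y)$.

$H_2$ : $P([L,R]\cap I\ne\emptyset)>0$ for every nonempty open interval $I\subset S'$.

The others concern the law of $(X,Y)$. We call a function $\psi$ of one variable $(s,M)$-Hölder if $|\psi^{(k)}(t)-\psi^{(k)}(t')|\le M|t-t'|^{s-k}$, where $k=\lceil s\rceil-1$. Let $0<\alpha\le m$, $p<\beta\le m$ and $M\ge12$.

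$N_0$ : $P(X\in A)>0$ for every dyadic cube $A$.

$N_1$ : $f\in\mathcal C_p$.

$N_2$ : $f_X\ge1/M$ on $S$ and $\|f\|\le M$. On $S\times S'$, $f$ is $(\alpha,M)$-Hölder in each coordinate of $x$ and $(\beta,M)$-Hölder in $y$.

$N_3$ : For each $x\in S$, the maximizer $\theta(x)$ is unique.

$N_4$ : $f(\theta(x)|x)-f(y|x)\ge(y-\theta(x))^2/M$ on $S\times S'$.

**Theorem 1** *Assume $H_1$.*

*(a) Under $H_2$, $N_0$ and $N_1$, we have for $q=0,\dots,p$*
$$\lim_{n\to\infty}\ \sup_{x\in S}\ \sup_{y\in S'}|f_n^{(q)}(y|x)-f^{(q)}(y|x)|=0\quad a.s.$$

*(b) If $H_2$ fails, there are two laws of $(X,Y)$ which satisfy $N_0$, $N_1$ and $N_3$ and give the same law to the data, but have different functions $f^{(q)}$, for each $q\le p$, and different functions $\theta$. No estimator of any of these functions is then uniformly consistent under both laws.*

With $p=2$, part (a) gives for $f_n$ the conclusion of Theorem 1 of [(Benchoulak et al.)]. Indeed, their compact set of covariate values is covered by finitely many compact intervals on which $f_X>0$, and their hypotheses imply ours on each of these.

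We turn to rates. Let $\mathcal P$ be the class of laws satisfying $N_1$ and $N_2$, and put
$$\sigma=2\beta+\frac{d\beta}\alpha,\qquad r_n=\inf\big\{g\in\,]0,1]:\ n\,g^{\sigma}\Lambda_\mu(g)\ge\ln n\big\},\qquad\inf\emptyset=1.$$
Every interval of length $g$ contains a cell of a fixed finite grid. Hence $H_2$ is equivalent to the positivity of $\Lambda_\mu(g)$ for all $g$, and thus to $r_n\to0$. Rates defined through the local mass of the design appear for regression in [(Gaïffas, 2009)].

In the next three theorems, the positive constants $c,C$ depend only on $d,m,p,\alpha,\beta,M$ unless stated otherwise. In particular, they do not depend on $\mu$.

**Theorem 2** *Assume $H_1$. For every censoring law $\mu$ and every $n$ such that $r_n\le c$,*
$$\sup_{\mathcal P}P\big(\|f_n^{(p)}-f^{(p)}\|>C\,r_n^{\beta-p}\big)\le\frac2{n^2}.$$
*In particular, under $H_2$, $\|f_n^{(p)}-f^{(p)}\|=O(r_n^{\beta-p})$ a.s. for each law in $\mathcal P$.*

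**Theorem 3** *Assume $H_1$, and fix any censoring law $\mu$. Let $T_n$ be any estimator, which may use $\mu$ and all the windows $(L_i,R_i)$ in addition to the data. Then, for all $n\geq2$,*
$$\sup_{\mathcal P}P\big(\|T_n-f^{(p)}\|\ge c\,r_n^{\beta-p}\big)\ge\frac1{4\sqrt n}.$$
*If $r_n\le n^{-\zeta}$ for some $\zeta>0$ and all large $n$, the left side tends to one, for a constant $c$ depending also on $\zeta$.*

Under $H_2$, the probabilities in Theorem 2 are summable and those in Theorem 3 are not. Thus $r_n^{\beta-p}$ is the optimal rate of almost complete convergence, uniformly over $\mathcal P$, for each censoring law separately. Knowledge of $\mu$, of the windows or of $(\alpha,\beta,M)$ cannot improve it.

For the mode, let $\mathcal P^*$ be the class of laws in $\mathcal P$ which satisfy $N_4$.

**Theorem 4** *Assume $H_1$.*

*(a) Under $H_2$, $N_0$, $N_1$ and $N_3$, $\ \sup_{x\in S}|\theta_n(x)-\theta(x)|\to0$ a.s.*

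*(b) Take $p=1$. For every $\mu$ and every $n$ such that $r_n\le c$,*
$$\sup_{\mathcal P^*}P\Big(\sup_{x\in S}|\theta_n(x)-\theta(x)|>C\,r_n^{\beta-1}\Big)\le\frac2{n^2}.$$

*(c) If $\beta\ge2$, both assertions of Theorem 3 hold with $\theta$, $\mathcal P^*$ and $r_n^{\beta-1}$ in place of $f^{(p)}$, $\mathcal P$ and $r_n^{\beta-p}$.*

These results concern $f_n$, not the kernel estimator of [(Benchoulak et al.)], and we do not provide an efficient algorithm for computing $f_n$. We claim optimality in probability only when $r_n$ decreases polynomially.

## 3. EXAMPLES

We evaluate the results in four censoring models.

**M1** : $P(L\le t\le R)$ is bounded away from zero on $S'$, as it is in [(Benchoulak et al.)]. Then $\Lambda_\mu(g)\asymp g$ and $r_n\asymp(\ln n/n)^{1/(\sigma+1)}$. For $\alpha=\beta=3$, the optimal rate for the mode is $(\ln n/n)^{2/(d+7)}$. This is the rate which Theorem 4 of [(Chen et al., 2016)] yields for complete data with a four times differentiable joint density.

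**M2** : $R=L+w$ with $0\le w\le w_0$, where the density of $L$ lies between two positive constants on the $w_0$-neighbourhood of $S'$. Then $\Lambda_\mu(g)\asymp gw+g^3$, so
$$r_n\asymp\min\Big\{\Big(\frac{\ln n}{nw}\Big)^{1/(\sigma+1)},\ \Big(\frac{\ln n}n\Big)^{1/(\sigma+3)}\Big\}.$$
Since the constants do not depend on $\mu$, the width $w$ may vary with $n$. The transition from the current status rate occurs at $w\asymp(\ln n/n)^{2/(\sigma+3)}$.

**M3** : $S'=[b-1,b]$, $L=0$ and $P(R>t)=(b-t)^k$ on $S'$, with $k>0$. Then $\Lambda_\mu(g)\asymp g^{k+1}$ and $r_n\asymp(\ln n/n)^{1/(\sigma+k+1)}$. If this law is mixed in equal parts with that of **M2** for $w=0$, then $k$ is replaced by $\min(k,2)$.

**M4** : $L=R$ has a discrete law whose atoms are dense in $S'$. No response is ever observed and the censoring distributions are purely discontinuous. Yet $H_2$ holds, so Theorems 1(a) and 4(a) apply.

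## 4. PROOFS

The letter $C$ denotes constants which may change from line to line.

**Lemma 1** *Under $H_1$ and $N_1$, the pair $(f,\mu)$ is admissible with probability at least $1-n^{-2}$.*

*Proof.* Condition on the $X_i$ and fix a cube $A$ with $N=N_A\ge1$. Let $F_A$ be the average of the conditional distribution functions of the $Y_i$ with $X_i\in A$. It is continuous and has derivative $f_A$ on $S'$. The observations of the subsample are independent. Since the $Q_j$ are affine in $F$, the average law of these observations is given by the measures $Q_j$ of $(F_A,\mu)$. As $Q_j(v_j=0)=0$, we have $v_{\delta_i}(Z_i)>0$ a.s.

Fix $j$ and $a$. To prove (1) and (2), take respectively
$$\xi_i=\frac a{v_j(Z_i)}\,1_{\{\delta_i=j,\ v_j(Z_i)>\max(0,-a)\}}\qquad\text{and}\qquad\xi_i=a\,1_{\{\delta_i=j\}}.$$
The sum $\sum_iE[\xi_i1_{\{Z_i\in I\}}]$ is at most $Na\,\pi_j(I_{j,a})$ in the first case, with equality if $a<0$. It equals $NaQ_j(I)$ in the second case. So it suffices to bound by $\lambda$ the quantity
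$$U(I)=\sum_i\Big\{\ln(1+\xi_i1_{\{Z_i\in I\}})-E[\xi_i1_{\{Z_i\in I\}}]\Big\}.$$
Independence and $1+x\le e^x$ give $Ee^{U(I)}\le1$ for each $I$.

The measure $N^{-1}\sum_iE[|\xi_i|1_{\{Z_i\in\cdot\}}]$ has mass at most one. Cut the line at the points where its distribution function first reaches $k/n$, for $1\le k<n$. This gives at most $2n-1$ cells, which are single points or open intervals of mass at most $1/n$. At most $2n^2$ intervals are unions of cells. By Markov's inequality, $U\le\lambda-2$ on all of them, except with probability $2n^2e^{2-\lambda}$.

For any interval $I$, let $I'$ be the union of the cells meeting $I$ if $a>0$, and of the cells contained in $I$ if $a<0$. Passing from $I$ to $I'$ does not decrease the sum of logarithms. It changes the sum of expectations by at most $2N/n\le2$. Hence $U(I)\le U(I')+2\le\lambda$.

There are at most $2n$ cubes, three values of $j$, $2n$ values of $a$ and two inequalities. The total probability of failure is at most $48n^4e^{2-\lambda}\le n^{-2}$. ∎

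The next two lemmas are deterministic. In both, $(F,\nu)$ and $(\tilde F,\tilde\nu)$ fit the same subsample of size $N\le n$, and
$$u=\tilde F-F,\qquad\gamma=\tilde G-G,\qquad\kappa=\lambda/N\ge1/n.$$
The proof of the first is a maximum principle, in the spirit of the uniqueness arguments for the self-consistency equation in [(Gu and Zhang, 1993)].

**Lemma 2** *For every $t$, we have $|u(t)\gamma(t)|\le64\kappa$.*

*Proof.* Let $a\in\mathcal D_n$ be positive, and suppose that $\tilde v_j\ge v_j+2a$ on $I=\,]s,s']$. At every observation counted by $N_j(I)$,
$$\Big(1+\frac a{v_j}\Big)\Big(1-\frac a{\tilde v_j}\Big)=1+\frac{a(\tilde v_j-v_j-a)}{v_j\tilde v_j}\ge1+a^2.$$
Adding (1) for $(F,\nu,a)$ and for $(\tilde F,\tilde\nu,-a)$ gives
$$N^{-1}N_j(I)\ln(1+a^2)\le a\big(\pi_j(I)-\tilde\pi_j(I)\big)+2\kappa.$$
For $j=1$, we obtain
$$\gamma\ge2a\text{ on }I\ \Longrightarrow\ u(s')-u(s)\le2\kappa/a.\tag{3}$$
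Next, add the inequality for $j=3$ to that for $j=2$ with the two pairs exchanged. Since $\pi_3(I)-\pi_2(I)=G(s')-G(s)$, we obtain
$$u\ge2a\text{ on }I\ \Longrightarrow\ \frac{N_2(I)+N_3(I)}N\ln(1+a^2)\le a\big(\gamma(s)-\gamma(s')\big)+4\kappa.\tag{4}$$
By symmetry, (3) and (4) also hold for $(-u,-\gamma)$.

Suppose now that $\eta=|u(t)|$ and $\epsilon=|\gamma(t)|$ satisfy $\eta\epsilon>64\kappa$. We may assume that $u(t)=\eta$. Both numbers lie in $]64/n,1]$, so $\mathcal D_n$ contains some $a\in\,]\eta/8,\eta/4]$ and some $a'\in\,]\epsilon/8,\epsilon/4]$.

The function $u$ is continuous and vanishes at $0$ and at infinity. Hence there are $t_-<t<t_+$ with $u(t_\pm)=\eta/2$ and $u\ge\eta/2$ on $[t_-,t_+]$. By (4),
$$\gamma(s')-\gamma(s)\le4\kappa/a<\epsilon/2\qquad\text{for }t_-\le s<s'\le t_+.$$
If $\gamma(t)=\epsilon$, it follows that $\gamma\ge2a'$ on $[t_-,t]$, and (3) gives $u(t)-u(t_-)\le2\kappa/a'$. If $\gamma(t)=-\epsilon$, it follows that $\gamma\le-2a'$ on $[t,t_+]$, and (3) for $(-u,-\gamma)$ gives $u(t)-u(t_+)\le2\kappa/a'$. In both cases $\eta/2\le16\kappa/\epsilon$, a contradiction. ∎

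**Lemma 3** *Let $J\subset S'$ be a closed interval of length $8g$ on which $F$ and $\tilde F$ are continuously differentiable. Suppose that $F'\le B$ on $J$, where $B\ge1$. Then, with an absolute constant $C$,*
$$\tau:=\min\Big(1,\ \min_J|\tilde F'-F'|\Big)\le CB\sqrt{\kappa/\Lambda_\nu(g)}.$$

*Proof.* We may suppose that $\tau^2\Lambda_\nu(g)>24B^2\kappa$. Then $\tau^2g>12B^2/n$, so the numbers $a$ chosen below exist in $\mathcal D_n$.

On $J$, the derivative $u'$ has constant sign and $|u'|\ge\tau$. On one half of $J$, therefore, $u$ has constant sign and $|u|$ grows at speed at least $\tau$ away from the midpoint. This gives an interval $I=\,]s,s+3g]\subset J$ on whose closure $u$ has constant sign and $|u|\ge\eta:=\tau g$. By Lemma 2,
$$|\gamma|\le64\kappa/\eta\quad\text{on }[s,s+3g].\tag{5}$$
For $0<a\le1/2$ we have $\ln(1+a)\ge a/(1+a)$ and $-\ln(1-a)\le a(1+a)$. Hence (2) implies, for positive $a\in\mathcal D_n$,
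$$\frac{N_j(I)}N\le(1+a)\Big(Q_j(I)+\frac\kappa a\Big),\qquad Q_j(I)\le(1+a)\frac{N_j(I)}N+\frac\kappa a,\tag{6}$$
and likewise for $\tilde Q_j$.

*Uncensored observations.* Put $W=\int_IG(t)\,dt=E_\nu|[L,R]\cap I|$, so that $Q_1(I)\le BW$. If $\tilde F'\ge F'+\tau$ on $J$, then $\tilde F'\tilde G\ge(F'+\tau)G-2B|\gamma|$. If $\tilde F'\le F'-\tau$ on $J$, then $\tilde F'\tilde G\le(F'-\tau)G+B|\gamma|$. Integrating over $I$ and using (5), we get in either case
$$\tau W\le|\tilde Q_1(I)-Q_1(I)|+384B\kappa/\tau.$$
Combining (6) for the two pairs gives $|\tilde Q_1(I)-Q_1(I)|\le3aQ_1(I)+4\kappa/a$. With $a\in\,]\tau/(12B),\tau/(6B)]$, this is at most $\tau W/2+48B\kappa/\tau$. Therefore
$$W\le864B\kappa/\tau^2.\tag{7}$$

*Censored observations.* Apply (4), to $(u,\gamma)$ or to $(-u,-\gamma)$, with $a\in\,]\eta/4,\eta/2]$. By (5) and $\ln(1+a^2)\ge a^2/2$,
$$\frac{\eta^2}{32}\cdot\frac{N_2(I)+N_3(I)}N\le68\kappa.$$
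Then (6) with $a=1/2$ yields
$$g^2\big(Q_2(I)+Q_3(I)\big)\le C\kappa/\tau^2.\tag{8}$$

*Conclusion.* Let $I_0=\,]s+g,s+2g[$. A window which meets $I_0$ is either contained in $I$ or overlaps $I$ on a length at least $g$. In the model $(F,\nu)$, the first case forces $Z\in I$. The second case has probability at most $W/g$. Hence, by (7) and (8),
$$\Lambda_\nu(g)\le\Lambda_\nu(I_0)\le W+g^2\Big(\sum_{j=1}^3Q_j(I)+\frac Wg\Big)\le CB^2\kappa/\tau^2.\qquad∎$$

The next lemma is a standard norming set argument, as in [(Jetter et al., 1999)]. In it and in Proposition 1, constants depend only on $d,m,p$.

**Lemma 4** *(a) Let $\psi\in C^p(S')$. Suppose that every dyadic interval of length $g/K$ contains a point where $|\psi|\le\tau$. Then*
$$\|\psi^{(q)}\|\le Cg^{-q}\big(\tau+g^p\omega_2(\psi,g)\big),\qquad q\le p.$$

*(b) Suppose that $N(h/K)\ge1$, and let $x\in S$. There are weights $w_A$, indexed by the dyadic cubes of side $h/K$, such that $\sum_A|w_A|\le2$ and*
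$$\Big\|\phi(\cdot|x)-\sum_Aw_A\phi_A\Big\|\le3\,\omega_1(\phi,h)\qquad\text{for all }\phi\in\mathcal C_p.$$

*Proof.* We use Markov's polynomial inequality: on an interval of length $g$, a polynomial $T$ of degree $k$ satisfies $\sup|T'|\le2k^2g^{-1}\sup|T|$.

(a) Fix a dyadic interval $J$ of length $g$. Integrating a best approximation of $\psi^{(p)}$ gives a polynomial $T$ of degree at most $m+p$ with $|\psi^{(q)}-T^{(q)}|\le g^{p-q}\omega_2(\psi,g)$ on $J$, for $q\le p$. By the choice of $K$, we have $|T|\ge\frac12\sup_J|T|$ throughout a dyadic subinterval of length $g/K$ containing a maximizer of $|T|$. So $\sup_J|T|\le2(\tau+g^p\omega_2(\psi,g))$. Markov's inequality then bounds the derivatives of $T$.

(b) Fix a dyadic cube $A_0\ni x$ of side $h$, and let $T$ have degree at most $m$ in each variable. By the same argument, on some dyadic subcube of side $h/K$ the polynomial $T$ has constant sign and $|T|\ge\frac12\sup_{A_0}|T|$. Hence $|T(x)|\le2\max_{A\subset A_0}|T_A|$. The Hahn–Banach theorem gives weights, supported on the subcubes of $A_0$, with $\sum|w_A|\le2$ and $T(x)=\sum w_AT_A$ for all such $T$. For each $y$, apply this identity to a best approximation of $\phi(y|\cdot)$ on $A_0$. ∎

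We now compare two admissible pairs. Their bandwidths need not be ordered in the same way in $x$ and in $y$, a difficulty familiar from anisotropic bandwidth selection [(Goldenshluger and Lepski, 2011)].

**Proposition 1** *There are $c_0,C_0>0$ with the following property. If $(\phi_k,\nu_k)$ is admissible and $\mathcal R(\phi_k,\nu_k,h_k,g_k)\le\rho\le c_0$ for $k=0,1$, then $\|\phi_1^{(q)}-\phi_0^{(q)}\|\le C_0\rho$ for all $q\le p$.*

*Proof.* The moduli $\omega_1,\omega_2$ are seminorms in $\phi$ and are nondecreasing in the bandwidth. Moreover, $\omega_2(\phi_A,g)\le\omega_2(\phi,g)$. Assume that $g_0\le g_1$, and put $D=\phi_1-\phi_0$.

Let $A$ be a dyadic cube of side $h_k/K$. Since $N(h_k/K)\ge1$, its volume is at least $1/n$, so both candidates provide a fit of its subsample. Apply Lemma 3 with $\nu=\nu_k$ and $B=1+\|\phi_k\|$. Every dyadic interval of length $g_k/K$ contains a point where $\min(1,|D_A|)\le Cg_k^p\rho$. For small $c_0$ this bound is less than one, so it applies to $|D_A|$ itself. By Lemma 4(a),
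$$\|D_A^{(q)}\|\le Cg_k^{p-q}\big(\rho+\omega_2(D,g_k)\big)\qquad\text{for }q\le p\text{ and }A\text{ of side }h_k/K.\tag{9}$$

We have $\omega_2(D,g_0)\le2\rho$, and we claim that $\omega_2(D,g_1)\le C\rho$ as well. Fix $x$, take the weights of Lemma 4(b) for $h_0$, and let $e=\phi_0(\cdot|x)-\sum w_A\phi_{0,A}$. Then $\|e\|\le3g_0^p\rho$ and $\omega_2(e,g_0)\le3\rho$, so $\|e^{(p)}\|\le C\rho$ by Lemma 4(a). Now write
$$\phi_0(\cdot|x)=\sum_Aw_A\phi_{1,A}-\sum_Aw_AD_A+e.$$
The first term has $\omega_2(\cdot,g_1)\le2\rho$. The $p$th derivatives of the other two are bounded by $C\rho$, using (9) with $k=0$ for the second. Since $x$ is arbitrary, $\omega_2(\phi_0,g_1)\le C\rho$, and the claim follows.

Finally, choose $k$ with $h_k=\min(h_0,h_1)$. Then $\omega_1(D,h_k)\le2g_1^p\rho$. By (9), $\|D_A\|\le Cg_1^p\rho$ for the cubes of side $h_k/K$. Lemma 4(b) gives $\|D\|\le Cg_1^p\rho$. Lemma 4(a), applied to each $D(\cdot|x)$ with $g=g_1$, then gives $\|D^{(q)}\|\le Cg_1^{p-q}\rho\le C\rho$. ∎

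Put $\rho_n=\inf_{h,g}\mathcal R(f,\mu,h,g)$. On the event of Lemma 1, the selected quadruple satisfies $\mathcal R\le2\rho_n$. On that event, Proposition 1 therefore gives
$$\rho_n\le c_0/2\ \Longrightarrow\ \max_{q\le p}\|f_n^{(q)}-f^{(q)}\|\le2C_0\rho_n.\tag{10}$$

**Proof of Theorem 1(a).** By the Borel–Cantelli lemma, (10) holds a.s. for all large $n$. Let $\varepsilon>0$. By uniform continuity, we can choose $g$ with $\omega_2(f,g)\le\varepsilon$, and then $h$ with $\omega_1(f,h)\le\varepsilon g^p$. We have $\Lambda_\mu(g/(8K))>0$ by $H_2$. By $N_0$ and the strong law of large numbers, $N(h/K)/n$ has a positive limit a.s. Hence $\limsup\rho_n\le2\varepsilon$ a.s., and so $\rho_n\to0$ a.s. ∎

**Proof of Theorem 2.** Taylor's formula gives $\omega_2(f,g)\le Mg^{\beta-p}$. On a cube of side $h$, let $\Pi_l$ be Lagrange interpolation of degree $m$ at equispaced nodes in the $l$th coordinate. Its operator norm depends only on $m$, so Taylor's formula gives $|f-\Pi_lf|\le Ch^\alpha$. The identity
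$$f-\Pi_1\cdots\Pi_df=\sum_{l=1}^d\Pi_1\cdots\Pi_{l-1}(f-\Pi_lf)$$
then shows that $\omega_1(f,h)\le Ch^\alpha$.

Choose powers of two $t\in\,]r_n,2r_n]$ and $b\in[t^{\beta/\alpha},2t^{\beta/\alpha}[$, and put $g=8Kt$ and $h=Kb$. If $c$ is small, then $g,h\le1$, and the definition of $r_n$ gives
$$nb^d\ge\frac{\ln n}{t^{2\beta}\Lambda_\mu(t)}\ge24M\ln n.\tag{11}$$
There are at most $n$ dyadic cubes of side $b$, and each has $EN_A\ge nb^d/M$. The Chernoff bound $P(N_A<EN_A/2)\le e^{-EN_A/8}$ shows that $N(b)\ge nb^d/(2M)$ with probability at least $1-n^{-2}$. On this event, (11) gives $\lambda/(N(b)\Lambda_\mu(t))\le Ct^{2\beta}$. Hence
$$\rho_n\le\mathcal R(f,\mu,h,g)\le Ct^{\beta-p}\le Cr_n^{\beta-p}.$$
This is at most $c_0/2$ if $c$ is small. Lemma 1 and (10) give the probability bound, and the Borel–Cantelli lemma gives the last assertion. ∎

**Proof of Theorem 3.** We use the usual reduction to testing [(Tsybakov, 2009), Chapter 2]. Put $g=r_n/2$ and $h=g^{\beta/\alpha}$. Since $g<r_n$, some open interval $I\subset S'$ of length $g$ satisfies $ng^\sigma\Lambda_\mu(I)<\ln n$. Let $y_*$ be its midpoint.

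Take $X$ uniform on $S$. Under the first hypothesis, $Y$ is independent of $X$, with a density $\varphi_0$ equal to $\frac13-\frac16(y-y_*)^2$ on $S'$. The remaining mass is divided equally between $]0,\min S'[$ and $]\max S',\infty[$. On $S'$ we have $\varphi_0\ge1/6$, and the distribution function $F_0$ lies in $[1/3,2/3]$.

Choose $k_*=\lfloor1/h\rfloor^d$ disjoint open cubes $A_k\subset S$ of side $h$, with centres $x_k$. Fix $\chi\in C_c^\infty(]-\frac12,\frac12[^d)$ with $0\le\chi\le\chi(0)=1$, and an odd $\psi\in C_c^\infty(]-\frac12,\frac12[)$ with $\psi'(0)=1$. For $1\le k\le k_*$, let
$$\varphi_k(y|x)=\varphi_0(y)+\varepsilon g^\beta\chi\Big(\frac{x-x_k}h\Big)\psi\Big(\frac{y-y_*}g\Big).$$
The perturbation has integral zero in $y$. Its supremum and its Hölder constants are at most $C\varepsilon$, while those of $\varphi_0$ on $S'$ are at most $1/3$. So all these laws belong to $\mathcal P$ when $\varepsilon$ is a small constant. For distinct $k,l\in\{0,\dots,k_*\}$,
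$$\|\varphi_k^{(p)}-\varphi_l^{(p)}\|\ge\varepsilon g^{\beta-p}\sup|\psi^{(p)}|.\tag{12}$$

Condition on $(X,L,R)$, and let $u$ be the difference between the conditional distribution functions of $Y$ under $\varphi_k$ and $\varphi_0$. It is zero unless $X\in A_k$, and it vanishes outside $I$. It satisfies $|u'|\le C\varepsilon g^\beta$ and $|u|\le C\varepsilon g^{\beta+1}$. With $0/0=0$, the conditional $\chi^2$ divergence between the two laws of $(Z,\delta)$ is
$$\int_L^R\frac{u'^2}{\varphi_0}+\frac{u(L)^2}{F_0(L)}+\frac{u(R)^2}{1-F_0(R)}.$$
Taking expectations, the divergence between the two laws of $(X,L,R,Z,\delta)$ is at most
$$C\varepsilon^2h^dg^{2\beta}\Lambda_\mu(I)=C\varepsilon^2g^\sigma\Lambda_\mu(I).\tag{13}$$
Let $P_k$ be the law of the whole sample, windows included. By (13) and the choice of $I$, we have $E_0(dP_k/dP_0)^2\le n^{C\varepsilon^2}$.

Let $\Omega_k$ be the event that $\|T_n-\varphi_k^{(p)}\|$ is less than half the right side of (12). These events are disjoint, and the Cauchy–Schwarz inequality gives $P_k(\Omega_k)^2\le n^{C\varepsilon^2}P_0(\Omega_k)$. Take $C\varepsilon^2\le1/2$. Then either $P_1(\Omega_1)\le1/2$, or $P_0(\Omega_0^c)\ge P_0(\Omega_1)\ge1/(4\sqrt n)$. This proves the first assertion.

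Summing over $k$ also gives $\min_{k\ge1}P_k(\Omega_k)^2\le n^{C\varepsilon^2}/k_*$. If $r_n\le n^{-\zeta}$, then $k_*\ge2^{-d}n^{\zeta d\beta/\alpha}$. The bound tends to zero when $C\varepsilon^2<\zeta d\beta/\alpha$, which proves the second assertion. ∎

**Proof of Theorem 4.** (a) By compactness, the continuity of $f$ and $N_3$, the function $\theta$ is continuous. For $\varepsilon>0$, the continuous function $f(\theta(x)|x)-f(y|x)$ is therefore bounded away from zero on the compact set $\{(x,y):|y-\theta(x)|\ge\varepsilon\}$. At $y=\theta_n(x)$ it is at most $2\|f_n-f\|$, which tends to zero a.s. by Theorem 1(a).

(b) Put $D=f_n-f$. By $N_4$ and the definition of $\theta_n$,
$$M^{-1}(\theta_n(x)-\theta(x))^2\le D(\theta_n(x)|x)-D(\theta(x)|x)\le\|D^{(1)}\|\,|\theta_n(x)-\theta(x)|.$$
So $\|\theta_n-\theta\|\le M\|D^{(1)}\|$, and Theorem 2 applies.

(c) Use the laws from the proof of Theorem 3. Since $\beta\ge2$, we have $-\frac12\le\varphi_k^{(2)}\le-\frac16$ on $S\times S'$ for small $\varepsilon$. Thus $N_4$ holds, because $M\ge12$.

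Let $\vartheta_k$ be the mode function of $\varphi_k$. For $k\ge1$, the derivative $\varphi_k^{(1)}(\cdot|x_k)$ equals $\varepsilon g^{\beta-1}$ at $y_*$ and is negative at the right end of $I$. Its zero $\vartheta_k(x_k)$ is therefore at least $y_*+2\varepsilon g^{\beta-1}$. On the other hand, $\vartheta_l(x_k)=y_*$ for $l\ne k$. Hence $\|\vartheta_k-\vartheta_l\|\ge2\varepsilon g^{\beta-1}$ for distinct $k,l$. This replaces (12), and the rest of that proof is unchanged. ∎

**Proof of Theorem 1(b).** If $H_2$ fails, some open interval $I\subset S'$ has $\Lambda_\mu(I)=0$. Construct $\varphi_0$ and $\varphi_1$ as above on this interval, with $h=g=|I|$, amplitude $\varepsilon g^2$ and $\varepsilon$ small. Both laws satisfy $N_0$, $N_1$ and $N_3$. Their derivatives of each order differ, and so do their modes, by the preceding proof. The divergence bounded in (13) is zero, so the data have the same law under both. ∎

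## 5. REFERENCES

[(Benchoulak et al.)] Benchoulak, H., Boukeloua, M., Messaci, F. Strong consistency of a conditional mode estimator in the presence of doubly censored data.

[(Bertsekas and Shreve, 1978)] Bertsekas, D. P., Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case.* Academic Press.

[(Catoni, 2012)] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48:1148–1185.

[(Chang and Yang, 1987)] Chang, M. N., Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *Ann. Statist.* 15:1536–1547.

[(Chen et al., 2016)] Chen, Y.-C., Genovese, C. R., Tibshirani, R. J., Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* 44:489–514.

[(Davies et al., 2009)] Davies, P. L., Kovac, A., Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37:2597–2625.

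[(Efromovich, 2021)] Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Ann. Statist.* 49:568–589.

[(Efromovich, 2024)] Efromovich, S. (2024). On aggregation of uncensored and censored observations. *Math. Methods Statist.* 33.

[(Gaïffas, 2009)] Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica* 19:427–447.

[(Goldenshluger and Lepski, 2011)] Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39:1608–1632.

[(Groeneboom et al., 2010)] Groeneboom, P., Jongbloed, G., Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.* 38:352–387.

[(Gu and Zhang, 1993)] Gu, M. G., Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* 21:611–624.

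[(Jetter et al., 1999)] Jetter, K., Stöckler, J., Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68:733–747.

[(Khardani et al., 2010)] Khardani, S., Lemdani, M., Ould Saïd, E. (2010). Some asymptotic properties for a smooth kernel estimator of the conditional mode under random censorship. *J. Korean Statist. Soc.* 39:455–469.

[(Nemirovskii, 1985)] Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23:1–11.

[(Neu, 2015)] Neu, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *Adv. Neural Inf. Process. Syst.* 28.

[(Plancade, 2011)] Plancade, S. (2011). Adaptive estimation of the conditional cumulative distribution function from current status data. arXiv:1110.5927.

[(Ren, 1997)] Ren, J.-J. (1997). On self-consistent estimators and kernel density estimators with doubly censored data. *J. Statist. Plann. Inference* 64:27–43.

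[(Tsybakov, 2009)] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[(Turnbull, 1974)] Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *J. Amer. Statist. Assoc.* 69:169–173.
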